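# THE EXACT CAPACITY EXPONENT OF ERROR-CORRECTING TWO-LAYER MEMORIES, OVER ALL FIXED PREPROCESSORS AND ALL LEARNING RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-layer associative memory maps an $n$-bit address to $k$ real activations by a preprocessor that does not depend on the stored words, and then thresholds weighted sums of these activations. Its capacity is the number of uniformly random (address, datum) pairs that it can store so that, with high probability, every address within distance $\delta n$ of a stored address retrieves the right datum. It is shown that for every preprocessor and every learning rule, the capacity is at most $2\ln(3k)$ times the sum of the $k$ largest squared eigenvalues of the noise. No margin, smoothness, or precision is assumed. For $k=2^{\kappa n}$, $0<\kappa\le1$, $0<\delta<1/4$, and data of polynomial length, this bound and an elementary collision bound together give the best possible capacity to within a polynomial factor in $n$. A formula for its exponent is provided, and the exponent is always less than $\kappa$. It is attained by Kanerva's random preprocessor, with access radius $n/2$ and a new write rule.

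## TWO-LAYER MEMORIES AND THEIR CAPACITY

We consider the following class of memories. An address is a vector in $\Omega=\{-1,+1\}^n$, and a datum is a vector in $\{-1,+1\}^m$. A *preprocessor* with $k$ locations is any function $f:\Omega\to\mathbb R^k$. Presented with an address $X$, the memory outputs

$$Y=g(Wf(X)),$$

where $W$ is a real $m\times k$ matrix and $g$ takes the sign of each coordinate. A zero coordinate counts as an error.

The pairs to be stored, $(X^{(1)},Y^{(1)}),\ldots,(X^{(M)},Y^{(M)})$, consist of independent equiprobable $\pm1$s. The preprocessor may be random, but it is *fixed*, meaning that it is independent of these pairs. A *learning rule* is any way of choosing $W$ from $f$ and the pairs.

Write $d_H$ for Hamming distance, and let $d=\lfloor\delta n\rfloor$. Following Chou [1], we say that the memory *corrects fraction $\delta$ errors* if, for every $j$, every $X$ with $d_H(X,X^{(j)})\le d$ retrieves $Y^{(j)}$. Its *capacity* is the largest $M$ for which this happens with probability at least .99. Throughout, $\log$ is to base 2 and $h$ is the binary entropy function.

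Chou studied one member of this class, the Kanerva memory [2], and identified the choice of preprocessor as Kanerva's main contribution. This raises the question of how good that choice is. How many words can $k$ locations hold, if both the preprocessor and the learning rule are as good as possible?

For $\delta=0$, Cover's theorem [3] gives the answer, about $2k$. For $\delta>0$ much less is known. Particular random preprocessors have been analyzed with Hebbian rules [1,4,5], and replica calculations cover randomly oriented clouds of activations [6]. The law of robustness of Bubeck and Sellke [7] applies to many architectures, but it concerns Lipschitz constants, needs bounded weights, and gains only a factor of the order of the input dimension; see [8] for an extension to classifiers. As far as we know, no earlier result excludes a preprocessor that corrects a fixed fraction of errors while holding $k^{1-o(1)}$ words, with $k$ exponential in $n$.

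In the next section we prove an upper bound that excludes this. We then compute its growth rate and give a write rule under which Kanerva's preprocessor attains it, up to the load at which the spheres of attraction begin to overlap. This determines the best capacity exponent in the whole class.

## UPPER BOUNDS THAT HOLD FOR EVERY PREPROCESSOR

For $S\subseteq\{1,\ldots,n\}$ let $\chi_S(X)=\prod_{i\in S}X_i$. These functions are an orthonormal basis under the uniform distribution on $\Omega$. The Krawtchouk polynomials are defined by

$$\sum_p K_p(j)z^p=(1-z)^j(1+z)^{n-j}.$$

We use the standard identities

$$K_p(d_H(X,X'))=\sum_{|S|=p}\chi_S(X)\chi_S(X'),\qquad \frac{K_p(j)}{\binom np}=\frac{K_j(p)}{\binom nj},\qquad |K_p(n-j)|=|K_p(j)|. \tag{1}$$

For a scalar or vector function $u$ on $\Omega$, let $(Au)(X)$ be the average of $u$ over the addresses at distance exactly $d$ from $X$. Then

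$$A\chi_S=\lambda_{|S|}\chi_S,\qquad \lambda_s=K_d(s)\Big/\binom nd .$$

Define $\Lambda_k$ to be the sum of the $k$ largest of the $2^n$ numbers $\lambda_{|S|}^2$. Since $\lambda_0=1$, $|\lambda_s|\le1$, and the trace of $A^2$ is $2^n/\binom nd$,

$$1\le\Lambda_k\le\min\Big\{k,\;2^n\Big/\binom nd\Big\}. \tag{2}$$

*Theorem 1:* Let $0\le d\le n$, $m\ge1$, and $1\le k\le2^n$. For every fixed preprocessor with $k$ locations,

$$P\{\text{there exists a }W\text{ that corrects }d\text{ errors}\}\le 2k\Big(1-\frac1{2\Lambda_k}\Big)^M. \tag{3}$$

Hence, under any learning rule, the capacity is at most $2\Lambda_k\ln(3k)$.

*Proof:* By conditioning on $f$ and looking at a single output, we may assume that $f$ is deterministic and $m=1$. Expectations of functions on $\Omega$ are taken under the uniform distribution.

*Step 1: Normalizing the preprocessor.* There are finitely many sequences of $M$ pairs. For each sequence that can be stored, choose a weight vector that stores it. The resulting finitely many strict inequalities survive a small perturbation of $f$. We may therefore assume that the vectors $f(X)$ are distinct and that any $k$ of them are linearly independent.

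Forster's theorem [9] states that for a finite set of at least $k$ vectors in $\mathbb R^k$, any $k$ of which are independent, there is an invertible matrix $T$ such that the average of $(Tv)(Tv)^t/\|Tv\|^2$ over the set is $I/k$. Replace $f(X)$ by $\sqrt k\,Tf(X)/\|Tf(X)\|$. An invertible linear map and a positive rescaling of each vector do not change the attainable sign patterns. Thus we may assume

$$\mathbb E[ff^t]=I,\qquad \|f(X)\|^2=k\ \text{ for all }X. \tag{4}$$

*Step 2: A spectral inequality.* We claim that for every $u:\Omega\to\mathbb R$,

$$\mathbb E\|A(uf)\|^2\le\Lambda_k\,\mathbb E[u^2]. \tag{5}$$

Assume $\mathbb E[u^2]=1$, and let $c_S=\mathbb E[u\chi_Sf]\in\mathbb R^k$. The left side of (5) is $\sum_S\lambda_{|S|}^2\|c_S\|^2$. By (4) the coordinates of $f$ are orthonormal, so Bessel's inequality gives

$$\|c_S\|^2\le\mathbb E[(u\chi_S)^2]=1 .$$

Parseval's identity and (4) give

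$$\sum_S\|c_S\|^2=\mathbb E[u^2\|f\|^2]=k .$$

Among weights in $[0,1]$ with total $k$, the weighted sum of the $\lambda_{|S|}^2$ is greatest when the $k$ largest receive weight 1. This proves (5).

*Step 3: The cost of writing one pair.* Consider the closed convex cone

$$H(X,Y)=\{w\in\mathbb R^k:\ Y\,w\cdot f(X')\ge0\text{ whenever }d_H(X',X)=d\}.$$

We claim that for every fixed $w$ and a uniformly random pair $(X,Y)$,

$$\mathbb E\,\mathrm{dist}(w,H(X,Y))^2\ge\frac{\|w\|^2}{2\Lambda_k}. \tag{6}$$

For $y=\pm1$, put $u_y=\max\{-y\,w\cdot f,0\}$ and $v_y=A(u_yf)$. Then

$$y\,w\cdot v_y(X)=-A(u_y^2)(X).$$

On the other hand, $y\,w'\cdot v_y(X)\ge0$ for every $w'\in H(X,y)$, because $u_y\ge0$. Subtracting,

$$A(u_y^2)(X)\le\mathrm{dist}(w,H(X,y))\,\|v_y(X)\| .$$

Average over $X$, and apply the Cauchy–Schwarz inequality and (5). The result is

$$\mathbb E\,\mathrm{dist}(w,H(X,y))^2\ge\mathbb E[u_y^2]/\Lambda_k .$$

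By (4), $\mathbb E[u_{+1}^2]+\mathbb E[u_{-1}^2]=\mathbb E[(w\cdot f)^2]=\|w\|^2$. Averaging over $y$ proves (6).

*Step 4: Writing $M$ pairs.* Let $H_j=H(X^{(j)},Y^{(j)})$. Start from a fixed unit vector $w_0$, and let $w_j$ be the point of $H_j$ nearest to $w_{j-1}$. Projection onto a closed convex cone satisfies

$$\|w_j\|^2=\|w_{j-1}\|^2-\mathrm{dist}(w_{j-1},H_j)^2,\qquad w^*\cdot w_j\ge w^*\cdot w_{j-1}\ \text{ for all }w^*\in H_j. \tag{7}$$

Since $w_{j-1}$ is independent of the $j$th pair, (6) and (7) give

$$\mathbb E\|w_M\|^2\le\Big(1-\frac1{2\Lambda_k}\Big)^M .$$

Run this process from each of the $2k$ signed coordinate vectors, and let $U$ be the sum of the $2k$ values of $\|w_M\|^2$. If the pairs can be stored, some unit vector $w^*$ lies in every $H_j$. By (7), each run then has $\|w_M\|\ge\max\{w^*\cdot w_0,0\}$, so

$$U\ge\sum_i(w_i^*)^2=1 .$$

Markov's inequality gives (3). ∎

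*Interpretation:* A location is worth at most about one word when there is no noise. In the presence of noise, the $i$th location is worth at most about the $i$th largest squared eigenvalue, however the locations are designed. By (2), the theorem contains both Cover's bound and Chou's sphere packing bound for this class, up to a factor polynomial in $n$. It needs only one output bit.

The bound does not depend on rare, badly placed errors. Suppose that the memory need only retrieve each word from $J$ independent random addresses at distance $d$, and that the learning rule is shown these addresses. Define $H$ and $A$ using only those $J$ points. The left side of (5) increases by a sampling variance of at most $(k/J)\mathbb E[u^2]$, and the rest of the proof is unchanged. So (3) holds with $\Lambda_k+k/J$ in place of $\Lambda_k$.

Several ideas in the proof are borrowed. The Bessel–Parseval argument in Step 2 is the one used by Li and Yau [10] for eigenvalues of the Laplacian. The two quantities tracked in (7) are those of the modified perceptron algorithm of Blum et al. [11], which was combined with Forster's theorem in [12]. Driving a residual to zero with fresh samples is also the idea of Gross's golfing scheme [13].

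A second bound is elementary, and holds for memories of any architecture. For $0<\delta<1/4$ define

$$R_0(\delta)=\tfrac12\big(1-h(2\delta)\big).$$

Say that two pairs *collide* if their addresses are within distance $2d$ and their first data bits differ. Some address then lies in both spheres of attraction, so no memory can correct fraction $\delta$ errors. The $\binom M2$ collision events are pairwise independent, and each has probability $\pi_n=2^{-2nR_0(\delta)+\mathcal O(\log n)}$. By Chebyshev's inequality, the probability of no collision is at most $1/(\binom M2\pi_n)$. Hence the capacity satisfies

$$M\le2^{nR_0(\delta)+\mathcal O(\log n)}. \tag{8}$$

## THE GROWTH RATE OF THE UPPER BOUND

For $0<a<1/2$ put $a^*=\frac12-\sqrt{a(1-a)}$. When $a,b\in(0,1/2)$, the conditions $b<a^*$ and $a<b^*$ are equivalent, since each says $(1-2a)^2+(1-2b)^2>1$. For $0\le b\le a^*$ define

$$z=z(a,b)=\frac{2a}{1-2b+\sqrt{(1-2b)^2-4a(1-a)}},$$

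$$\psi(a,b)=b\log(1-z)+(1-b)\log(1+z)-a\log z. \tag{9}$$

Here $z$ is the smaller root of $(1-a)z^2-(1-2b)z+a=0$, which is the condition for the right side of (9) to be stationary in $z$. If $b<a^*$ then $z^2<a/(1-a)<1$, and

$$\frac{\partial\psi}{\partial b}=\log\frac{1-z}{1+z}<0,\qquad 1-2b-\frac{2z}{1+z^2}=\frac{(1-z^2)(a-(1-a)z^2)}{z(1+z^2)}>0. \tag{10}$$

The exponential rate in the next lemma is classical [14,15]. We include a proof of the uniform estimates that we need.

*Lemma 1:* Fix $0<a<1/2$ and $0<b<a^*$. Let $p=an+\mathcal O(1)$ and $l=bn+\mathcal O(1)$ be integers. For large $n$:

(a) Uniformly for $0\le j\le l$, $K_p(j)$ is positive and equals $\Theta(n^{-1/2})\,2^{n\psi(a,j/n)}$.

(b) There is a constant $q<1$ such that $|K_p(j)|\le\mathcal O(\sqrt n)\,q^\Delta K_p(l)$ whenever $0\le\Delta\le\sqrt n$ and $l+\Delta\le j\le n-l-\Delta$.

*Proof:* Put $\xi=j/n$. For any $0<z<1$, Cauchy's formula gives

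$$K_p(j)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{(an-p)(\ln z+i\theta)}\,e^{nG(\theta)}\,d\theta,$$

where

$$G(\theta)=\xi\ln(1-ze^{i\theta})+(1-\xi)\ln(1+ze^{i\theta})-a(\ln z+i\theta).$$

Let $s=2z\cos\theta/(1+z^2)$. Apart from a term free of $\theta$, the real part of $G$ is $\frac\xi2\ln(1-s)+\frac{1-\xi}2\ln(1+s)$. Its derivative in $s$ is

$$\frac{1-2\xi-s}{2(1-s^2)}. \tag{11}$$

For (a), take $z=z(a,\xi)$, so that $G'(0)=0$. The values of $\xi$ lie in a compact subset of $[0,a^*)$. By (10), the derivative (11) is bounded below by a positive constant. Hence $\mathrm{Re}\,G(\theta)\le G(0)-c_0\theta^2$ on $[-\pi,\pi]$ for a constant $c_0>0$. Also $G''(0)$ is real, and the third derivative of $G$ is uniformly bounded. Laplace's method now gives

$$K_p(j)=(1+o(1))\,z^{an-p}e^{nG(0)}\big/\sqrt{2\pi n|G''(0)|}$$

uniformly in $j$, which is (a).

For (b), hold $z=z(a,b)$ fixed and let $\mu(\xi)=\max_\theta\mathrm{Re}\,G(\theta)$. Then $|K_p(j)|\le\mathcal O(1)e^{n\mu(\xi)}$. The function $\mu$ is convex, being a maximum of affine functions, and it is symmetric about $1/2$. On the given range it is therefore largest at $\xi=(l+\Delta)/n$. For $\xi$ near $b$, (10) and (11) show that the maximum over $\theta$ occurs at $0$. There

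$$\mu(\xi)=\mu(b)+(\xi-b)\ln q,\qquad q=\frac{1-z}{1+z}.$$

Finally, $e^{n\mu(b)}=\mathcal O(\sqrt n)K_p(l)$ by (a). ∎

Now fix $0<\delta<1/2$. For $0\le\kappa\le1$, let $\tau\in[0,1/2]$ satisfy $h(\tau)=\kappa$, and define

$$R(\kappa,\delta)=\begin{cases}\kappa-2h(\delta)+2\psi(\delta,\tau)&\text{if }\tau\le\delta^*,\\ 1-h(\delta)&\text{if }\tau>\delta^*.\end{cases} \tag{12}$$

Since $\psi(\delta,0)=h(\delta)$, we have $R(0,\delta)=0$. For $0<\tau<\delta^*$, the derivative of $R$ with respect to $\tau$ is

$$\log\frac{(1-\tau)(1-z)^2}{\tau(1+z)^2},$$

which is positive by the second part of (10). At $\tau=\delta^*$ we have $z^2=\delta/(1-\delta)$, $(1-z)^2=2\tau(1+z^2)$, and $(1+z)^2=2(1-\tau)(1+z^2)$. These give $2\psi(\delta,\tau)=1-h(\tau)+h(\delta)$, so the two branches of (12) meet.

*Lemma 2:* Fix $0<\delta<1/2$ and $0<\kappa\le1$, and let $k=2^{\lfloor\kappa n\rfloor}$. Then $\Lambda_k\le2^{nR(\kappa,\delta)+\mathcal O(\log n)}$. If moreover $\tau<\delta^*$ and $t=\tau n+\mathcal O(1)$ is an integer, then

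$$K_t(d)^2\Big/\binom nt=\binom nt\lambda_t^2=2^{nR(\kappa,\delta)+\mathcal O(\log n)}. \tag{13}$$

*Proof:* If $\tau\ge\delta^*$, use (2). Otherwise apply Lemma 1 with $(a,b,p,l)=(\delta,\tau,d,t)$. Part (a) gives, uniformly for $s\le t$,

$$\binom ns\lambda_s^2=2^{nR(h(s/n),\delta)+\mathcal O(\log n)} .$$

With (1), the case $s=t$ is (13).

Because $R$ is increasing, all the sets with $|S|\le t$ or $|S|\ge n-t$ together contribute at most $2^{nR(\kappa,\delta)+\mathcal O(\log n)}$ to $\Lambda_k$. By part (b), each other set contributes at most $\mathcal O(n)\lambda_t^2$. At most $k=\mathcal O(\sqrt n)\binom nt$ such sets occur, so (13) completes the proof. ∎

## A NEW WRITE RULE FOR THE KANERVA MEMORY

In Kanerva's preprocessor the locations have independent, uniformly random addresses $Z_1,\ldots,Z_k$. The activation $f_i(X)$ is 1 if $d_H(X,Z_i)\le r$, and 0 otherwise. We take the access radius to be $r=\lfloor n/2\rfloor$.

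Kanerva writes a word by adding it to each active location. We instead add it to every location, with a coefficient that oscillates with distance. Let $t\equiv1\pmod4$ be an integer within 2 of $\tau n$. The $i$th column of $W$ is $F(Z_i)$, where

$$F(X)=\sum_{j=1}^MY^{(j)}K_t\big(d_H(X,X^{(j)})\big). \tag{14}$$

Like Kanerva's, this rule is additive and sees each pair once.

By (1), $F$ is the Hebbian readout of a network whose features are the parities of order $t$, as in higher-order Hopfield memories [16]. The proof shows that $F$ has the right signs, and then that the random locations reproduce a positive multiple of $F$. The second part is the sampling argument of Maurey and Barron [17].

*Theorem 2:* Fix $0<\delta<1/2$ and $0<\kappa<h(\delta^*)$. Let $k=2^{\lfloor\kappa n\rfloor}$, and let $m$ be at most polynomial in $n$. There is a constant $c$ such that, if $M\le n^{-c}2^{nR(\kappa,\delta)}$, the memory (14) has the following properties as $n\to\infty$.

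(a) For each $j$ and each fixed set of at most $d$ coordinates, the address obtained by flipping those coordinates of $X^{(j)}$ retrieves $Y^{(j)}$ with probability $1-o(1)$.

(b) If also $\delta<1/4$ and $M\le n^{-c}2^{nR_0(\delta)}$, then with probability $1-o(1)$ the memory corrects fraction $\delta$ errors.

*Proof:* The constant $c$ will be taken large, and no other constant depends on it. We use Bernstein's inequality: a sum of independent mean-zero terms, each bounded by $B$ and with total variance at most $V$, exceeds $s$ in magnitude with probability at most $2\exp\{-s^2/(2V+2Bs/3)\}$. Note that $\binom nt\le k$ for large $n$.

Put $Q=K_t(d)$, and apply Lemma 1 with $(a,b,p,l)=(\tau,\delta,t,d)$. Since $\psi$ decreases in its second argument, there are a constant $c_1>0$ and a positive integer $\Delta=\mathcal O(\log n)$ such that

$$K_t(s)\ge c_1Q\ \text{ for }s\le d,\qquad |K_t(s)|\le Q/n^2\ \text{ for }s\in\mathcal I=[d+\Delta,\,n-d-\Delta]. \tag{15}$$

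Call $X$ *isolated at $j$* if $d_H(X,X^{(j)})\le d$ and $d_H(X,X^{(i)})\in\mathcal I$ for all $i\ne j$. We first show that, with probability $1-o(1)$, every isolated address retrieves the right word.

*Step 1: Crosstalk.* Let $N(X)$ be the sum of those terms of (14) whose distance lies in $\mathcal I$. Fix $X$ and an output coordinate. Then $N(X)$ is a sum of $M$ independent mean-zero terms, each bounded by $Q/n^2$. By (1) their total variance is at most $M\binom nt$, and by (13) this is at most $Q^2/n^4$. Hence

$$P\{|N(X)|>Q/\sqrt n\}\le2e^{-n^{3/2}}.$$

A union bound covers all $2^n$ addresses and all $m$ coordinates. If $X$ is isolated at $j$, then $F(X)$ is $N(X)$ plus the $j$th term of (14). By (15), with probability $1-o(1)$,

$$Y^{(j)}F(X)\ge c_1Q/2\quad\text{in every coordinate, whenever }X\text{ is isolated at }j. \tag{16}$$

*Step 2: The mean readout.* Each coordinate of $F$ is a combination of the $\chi_S$ with $|S|=t$. Averaging over $Z_i$ therefore gives

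$$\mathbb E[F(Z_i)f_i(X)]=\beta F(X),\qquad \beta=2^{-n}\sum_{s\le r}K_s(t).$$

The last sum is the coefficient of $z^r$ in $(1-z)^{t-1}(1+z)^{n-t}$. By the second identity of (1), at length $n-1$, it equals $\binom{n-1}r/\binom{n-1}{t-1}$ times the coefficient of $z^{t-1}$ in $(1-z)^r(1+z)^{n-1-r}$.

This polynomial is $(1-z^2)^{n-1-r}$ for odd $n$, and $(1-z)(1-z^2)^{n-1-r}$ for even $n$. Since $t\equiv1\pmod4$, in both cases

$$\beta=2^{-n}\binom{n-1}r\binom{n-1-r}{(t-1)/2}\Big/\binom{n-1}{t-1}=2^{-n\kappa/2+\mathcal O(\log n)} .$$

Thus $\beta>0$, and by (13),

$$\beta Q=2^{nR(\kappa,\delta)/2+\mathcal O(\log n)}. \tag{17}$$

*Step 3: Sampling the locations.* The average of $\|F\|^2$ over $\Omega$ has expectation $mM\binom nt\le mMk$. With probability at least $1-1/n$, every coordinate of $F$ therefore has mean square at most $\sigma^2=nmMk$. Condition on stored pairs with this property. Each coordinate of $F$ has at most $k$ nonzero Fourier coefficients, so by Cauchy–Schwarz it is bounded by $\sigma\sqrt k$ everywhere.

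Apply Bernstein's inequality to each coordinate of

$$Wf(X)-k\beta F(X)=\sum_{i=1}^k\big(F(Z_i)f_i(X)-\beta F(X)\big),$$

with $V=k\sigma^2$, $B=2\sigma\sqrt k$, and $s=n^2\sigma\sqrt k$. The failure probability is at most $2e^{-n^2/2}$. So with probability $1-o(1)$, for all $X$ and in all coordinates,

$$\big|k^{-1}Wf(X)-\beta F(X)\big|\le n^2\sqrt{nmM}.$$

By (17), the right side is less than $c_1\beta Q/2$ when $c$ is large. Together with (16), this shows that every isolated address retrieves the right word.

*Step 4: Isolation.* The address in (a) is independent of the other stored addresses. It fails to be isolated with probability at most $M2^{-n(1-h(\delta))+\mathcal O(\log n)}$. This tends to zero because $R(\kappa,\delta)<1-h(\delta)$, proving (a).

For (b), the probability that some two stored addresses have distance outside $[2d+\Delta,\,n-2d-\Delta]$ is at most $M^22^{-2nR_0(\delta)+\mathcal O(\log n)}$. This tends to zero when $c$ is large. Outside this event, the triangle inequality shows that every address in every sphere of attraction is isolated. ∎

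## THE CAPACITY OF THE BEST TWO-LAYER MEMORY

*Theorem 3:* Fix $0<\kappa\le1$ and $0<\delta<1/4$, and let $m\ge1$ be at most polynomial in $n$. Let $M_n^*$ be the largest capacity over all fixed preprocessors with $2^{\lfloor\kappa n\rfloor}$ locations and all learning rules. Then

$$M_n^*=2^{\,n\min\{R(\kappa,\delta),\,R_0(\delta)\}+\mathcal O(\log n)}. \tag{18}$$

This capacity is attained, to within a polynomial factor in $n$, by a Kanerva preprocessor with a write rule of the form (14).

*Proof:* The upper bound follows from Theorem 1, Lemma 2, and (8).

If $\kappa<h(\delta^*)$, the lower bound is Theorem 2(b). By averaging, some realization of the $Z_i$ succeeds with probability at least .99.

If $\kappa\ge h(\delta^*)$, then $R(\kappa,\delta)=1-h(\delta)>R_0(\delta)$. By continuity there is a $\kappa'<h(\delta^*)$ with $R(\kappa',\delta)\ge R_0(\delta)$. Apply Theorem 2(b) with $\kappa'$, and give the remaining locations weight zero. ∎

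*Interpretation:* Once the write rule is chosen well, Kanerva's preprocessor has the best capacity exponent of all. No fixed first stage can beat it by more than a polynomial factor in $n$, whether that stage is sparse, analog, deep, or designed by exhaustive search. Nor can iterative training of $W$ beat the single additive pass (14) by more than such a factor.

Kanerva [2] and Keeler [18] argued that at $\delta=0$ the capacity is proportional to the number of locations. In the exponential regime, no fixed preprocessor extends this to any $\delta>0$. Indeed $z(\delta,b)\ge\delta/(1-\delta)$, so (10) and (12) give

$$R(\kappa,\delta)\le\kappa-2\tau\log\frac1{1-2\delta}\qquad(\tau\le\delta^*).$$

Since $R$ is constant beyond this range, $R(\kappa,\delta)<\kappa$ for all $\kappa>0$. The number of words per location is thus exponentially small.

This loss comes from fixing the first layer. If a location of radius $d$ may be placed at each stored address, then $k=M$ suffices as long as the spheres are disjoint, and the exponent is $\min\{\kappa,R_0(\delta)\}$. This is strictly larger than (18) whenever $R(\kappa,\delta)<R_0(\delta)$. Exponential Hopfield memories [19] likewise use one data-dependent unit per word, which is why Theorem 1 does not apply to them.

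Finally we compare with [1]. The theorem there bounds the error probability for one address at a time, as does our Theorem 2(a). This is weaker than correcting fraction $\delta$ errors in the sense defined there and here. By (8), the sphere packing rate $1-h(\delta)$ cannot be reached in the stronger sense.

In the weaker sense, Theorem 2(a) approaches the sphere packing rate as $\kappa$ increases to

$$h(\delta^*)=h\Big(\tfrac12-\sqrt{\delta(1-\delta)}\Big),$$

which is the expression in the first linear programming bound of coding theory [14]. At $\delta=0.1$ this is $0.722$, whereas the optimal parameters in [1] use $\kappa=0.768$. The new write rule thus needs exponentially fewer locations there. We do not prove an upper bound for the weaker criterion, or for one that allows a constant fraction of the words to be lost.

## CONCLUSION

We bounded the error-correcting capacity of every threshold memory with a fixed preprocessor, under every learning rule, by a partial sum of squared eigenvalues of the noise. For exponentially many locations and $0<\delta<1/4$, this bound and the collision bound together are tight to within a polynomial factor in $n$, and (12) and (18) give the exponent explicitly. The exponent is always smaller than that of the number of locations. Kanerva's random locations attain it when words are written with Krawtchouk coefficients. Whether $R(\kappa,\delta)$ remains an upper bound when a small constant fraction of retrievals may fail is left open.
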